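# How Much of a Concept Survives $f$-Divergence Unlearning: A Tight Bound for Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept unlearning fine-tunes a diffusion model until its denoiser on a target prompt is close to the original denoiser on an anchor prompt. Any $f$-divergence can serve as the loss. We determine what each choice guarantees. Suppose that the anchor produces the concept with probability $p$ and that the loss is at most $\varepsilon$. We give one explicit formula $\beta(p,\varepsilon)$, valid for every generator of polynomial growth, such that the worst-case probability of the concept after unlearning lies between $\beta/(80\sqrt{\log(e/\beta)})$ and $3\beta$. The upper bound assumes nothing about the data, the networks, the dimension or the number of steps. The lower bound holds even when both networks are exact denoisers. The formula classifies the divergences: the Hellinger loss gives no guarantee that is uniform in the number of steps, the mean squared error leaves a floor of order $\varepsilon$, and a sharp integral test decides when the floor disappears. For $\chi^2$ and all $\alpha$-divergences with $\alpha\notin[0,1]$, the worst case is $\varepsilon^{1-\gamma}p^{\gamma}$ up to logarithms, and we find $\gamma$ exactly.

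## 1 Introduction

A common way to remove a concept from a text-to-image diffusion model (DM) is to make the model respond to the target prompt as it used to respond to a harmless anchor prompt (Kumari et al., 2023; Gandikota et al., 2023). Novello et al. (2025) replaced the usual mean squared error (MSE) in this procedure by an arbitrary $f$-divergence. Their framework, $f$-DMU, includes a Hellinger loss $1-e^{-v}$ and a $\chi^2$ loss $e^{v}-1$, where $v$ is the squared difference of the two denoisers. They compare the losses through gradient magnitudes, local stability and experiments, and they single out the choice of $f$ as a central difficulty.

The purpose of unlearning is that the model should rarely generate the concept. All these losses vanish at the same model, but fine-tuning does not reach that model. Moreover, the loss is evaluated along the trajectories of the anchor. An edit can steer the sampler toward states that the anchor seldom visits, and there it can make large errors at little cost. We therefore ask:

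> If the anchor generates the concept with probability $p$ and the unlearning loss is $\varepsilon$, how often can the unlearned model generate it?

In this paper, we answer this question for all the losses at once (Theorem 3.1). The upper bound follows from an explicit convex function of the likelihood ratio. For the lower bound, we construct a nearly extremal likelihood ratio process. We then prove that every such process can be imitated by the exact denoisers of two data distributions (Theorem 3.2).

The answer yields necessary and sufficient conditions on $f$ for three successively stronger guarantees (Theorem 4.1). For the exponential losses it also yields the exact exponent of erasure, and the critical order of the Rényi divergences that they control (Theorem 4.2).

## 2 Preliminaries

### 2.1 Related Work

**Unlearning and its certification.** The losses we study are those of Novello et al. (2025). Li and Dong (2026) use related losses for robust training. Mansi et al. (2026) certify a given unlearned model by sampling from it, and Zhu (2026) audits a given model through least-action paths. Our question concerns what the training objective itself implies.

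**Sampling with an inexact score.** MSE controls the KL divergence between trajectories (Chen et al., 2023), which gives an additive bound on the probabilities of events. Yang and Wibisono (2022) assume an exponential moment of the score error and a log-Sobolev inequality, and obtain KL bounds. Their Rényi bound, for the Langevin algorithm, needs a uniformly bounded error. Liu et al. (2026) prove Rényi convergence of DDPM for sub-Gaussian data and Lipschitz scores, under a cumulant condition on the error. These works also treat discretization error, which does not arise when two models share a sampler. To our knowledge, matching upper and lower bounds for general losses, and the critical Rényi order, are new.

**Martingale methods.** The criteria of Novikov and Kazamaki control a likelihood ratio through exponential moments of quantities accumulated along the whole path (Kazamaki, 1994). Our losses see one time at a time. Our upper bound follows the method of special functions of Burkholder (1984). Hobson and Klimmek (2012) solve a related extremal problem for jump martingales. Our construction of data distributions uses the classical decoding threshold of orthogonal codes. Similar transitions in DMs were studied by Biroli et al. (2024) and by Li and Chen (2024).

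### 2.2 Diffusion Models

Let $\Phi(x,t)$ be the noise prediction of the original network on the anchor prompt, and let $\hat\Phi(x,t)$ be that of the unlearned network on the target prompt. Both are run from the same Gaussian $x_T$ in the same sampler,
$$
x_{t-1}=a_tx_t-b_t\Phi(x_t,t)+c_tz_t,\qquad z_t\sim\mathcal N(0,I_d),\quad c_t>0 .
$$
We write $P$ and $Q$ for the trajectory laws under $\Phi$ and $\hat\Phi$, and set
$$
v_t=\|\Phi(x_t,t)-\hat\Phi(x_t,t)\|^2,\qquad h_t=\frac{b_t^2}{c_t^2},\qquad \Lambda=\sum_{t=1}^Th_t .
$$
For DDPM (Ho et al., 2020), $h_t=\mathrm{SNR}_{t-1}/\mathrm{SNR}_t-1$, so $\Lambda$ is essentially the range of the log signal-to-noise ratio. A *concept* is a Borel set $A$ of final states. A decoder and a detector can be absorbed into $A$.

### 2.3 $f$-Divergence

We call $\rho:[0,\infty)\to[0,\infty)$ a *loss* if it is continuous and nondecreasing, vanishes only at $0$, and satisfies $\rho(v)\le Ce^{Cv}$ for some $C$. Its unlearning objective is
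$$
\mathcal J_\rho=\frac1\Lambda\sum_{t=1}^Th_t\,\mathbb E_P\,\rho(v_t).
$$
With these weights, MSE is proportional to $D_{KL}(P\|Q)$.

Let $f$ be convex and not affine, with $|f(u)|\le C(u^C+u^{-C})$. Subtracting a tangent, we assume $f\ge0=f(1)$. As in $f$-DMU, we fix a variance $\sigma^2$ and set
$$
\rho_f(v)=D_f\big(\mathcal N(0,\sigma^2)\,\|\,\mathcal N(\sqrt v,\sigma^2)\big).
$$
This is a loss (Appendix A.5), whether or not it has a closed form.

## 3 Concept Leakage with $f$-Divergence

Fix $\rho$ and $\Lambda>0$. For $0<p<1$ and $\varepsilon>0$, the *worst-case leakage* is
$$
\mathrm{Leak}(p,\varepsilon)=\sup\{\,Q(A):\ P(A)\le p,\ \mathcal J_\rho\le\varepsilon\,\}.
$$
The supremum runs over dimensions, samplers with the given $\Lambda$, measurable networks and concepts. For $k>0$ define
$$
\eta_k(m)=\frac2\Lambda\,\inf_{v>0}\frac{km+\rho(v)/\varepsilon}{v},\tag{1}
$$
and let
$$
\beta(p,\varepsilon)=p\,\inf_{k>0}\exp\Big(k+\int_1^{1/p}\frac{dm}{m+\eta_k(m)}\Big)\in[p,1].\tag{2}
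$$

We call $(\Phi,\hat\Phi)$ an *exact pair* if the two networks are the Bayes-optimal noise predictors of two distributions on a common finite set, run in variance-exploding DDPM from pure noise with $h_t=\Lambda/T$.

**Theorem 3.1.** *For every loss $\rho$ and all $\Lambda,p,\varepsilon$,*
$$
\frac{\beta(p,\varepsilon)}{80\sqrt{\log\big(e/\beta(p,\varepsilon)\big)}}\ \le\ \mathrm{Leak}(p,\varepsilon)\ \le\ 3\,\beta(p,\varepsilon).
$$
*The lower bound remains true when the supremum is restricted to exact pairs.*

The upper bound also holds for events of the whole trajectory and for randomly drawn prompts. If the objective uses other weights $\omega_t\ge c\,h_t/\Lambda$, it holds with $\varepsilon/c$ in place of $\varepsilon$.

The lower bound passes through a scalar problem. Let $W$ be a real Brownian motion with filtration $(\mathcal F_t)$. A *control* is a bounded, nonnegative, progressively measurable process $\theta$. Put
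$$
L_t=\exp\Big(\int_0^t\theta\,dW-\frac12\int_0^t\theta^2\,ds\Big),\qquad J(\theta)=\frac1\Lambda\,\mathbb E\int_0^\Lambda\rho(\theta_t^2)\,dt .
$$
A control may use the entire past, whereas an exact denoiser sees only the current state and is determined by a data distribution. The next result shows that this restriction costs nothing.

**Theorem 3.2.** *Let $\theta$ be a control, $A\in\mathcal F_\Lambda$ and $\delta>0$. There are two data distributions and a concept $A'$ such that, for all large $T$, the resulting exact pair satisfies*
$$
|P(A')-\mathbb P(A)|<\delta,\qquad |Q(A')-\mathbb E[L_\Lambda 1_A]|<\delta,\qquad \mathcal J_\rho<J(\theta)+\delta .
$$

The three closed-form losses behave very differently in (2).

**Squared Hellinger distance.** The loss is bounded, so $\eta_k=0$ and $\beta=1$.

**KL divergence.** Here $\rho(v)=v/(2\sigma^2)$ and $\eta_k=1/D$, where $D=\sigma^2\Lambda\varepsilon$. Hence $\beta=(p+D)/(1+D)$, which is the familiar additive guarantee.

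**$\chi^2$ divergence.** Here $\rho(v)=e^{v/\sigma^2}-1$, and $\eta_k(m)$ has order $m/\log m$ for large $m$. As we show next, $\beta$ then vanishes like a power of $p$.

## 4 Theoretical Analysis

### 4.1 Which Divergences Certify Erasure

The guarantees depend on $f$ through its two tails. Define
$$
g_f(s)=e^{-s}f(e^s)+f(e^{-s}),\qquad G_f(u)=\inf_{s\ge u}\frac{g_f(s)}{s}.
$$

**Theorem 4.1.** *Let $\rho=\rho_f$, with any $\sigma$ and $\Lambda$.*

*(a) If $G_f\equiv0$, then $\mathrm{Leak}(p,\varepsilon)=1$ for all $p$ and $\varepsilon$. Otherwise $\mathrm{Leak}(p,\varepsilon)\to0$ as $(p,\varepsilon)\to(0,0)$.*

*(b) For fixed $\varepsilon$, $\mathrm{Leak}(p,\varepsilon)\to0$ as $p\to0$ if and only if*
$$
\int_1^\infty\frac{\log_+G_f(u)}{u^2}\,du=\infty .\tag{3}
$$

*(c) For fixed $\varepsilon$, $\mathrm{Leak}(p,\varepsilon)=O(p^\gamma)$ for some $\gamma>0$ if and only if $\liminf_{s\to\infty}s^{-1}\log g_f(s)>0$.*

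*The same statements hold for exact pairs.*

Part (b) links the choice of divergence to the choice of anchor. Under (3), a sufficiently safe anchor drives the leakage to zero at any finite loss. Without (3), a positive worst-case leakage remains however safe the anchor is.

### 4.2 The Erasure Exponent

For $\alpha\notin[0,1]$, the $\alpha$-divergence loss is a positive multiple of $e^{\lambda v}-1$, with $\lambda=\alpha(\alpha-1)/(2\sigma^2)$.

**Theorem 4.2.** *Let $\rho(v)=e^{\lambda v}-1$ and $\kappa=\Lambda/(2\lambda)$. Let $\gamma\in(0,1)$ solve*
$$
\gamma-1-\log\gamma=\kappa .
$$
*There are $c,C>0$, depending only on $\kappa$, such that for $p\le\varepsilon\le1$,*
$$
c\,\frac{\varepsilon^{1-\gamma}p^\gamma}{\log^{3/2}(e/p)}\ \le\ \mathrm{Leak}(p,\varepsilon)\ \le\ C\,\varepsilon^{1-\gamma}p^\gamma\log(e/p).
$$
*For every $\varepsilon>0$, the Rényi divergence $D_s(Q\|P)$ is uniformly bounded over pairs with $\mathcal J_\rho\le\varepsilon$ if $1<s<1/(1-\gamma)$. If $s>1/(1-\gamma)$, it is unbounded, even between the outputs of exact pairs.*

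**Remark.** Applying Jensen's inequality over the whole trajectory turns this loss into Novikov's condition only when $\kappa\le1$. The exponent $\gamma$ is positive for every $\kappa$.

### 4.3 A Fixed Number of Steps

The failure in Theorem 4.1(a) requires many steps. The next result gives its rate.

**Proposition 4.3.** *Let $\rho(v)=1-e^{-v}$ and fix a sampler with $h_t=\Lambda/T$. Its worst-case leakage is at least $\max\{p,\min(1,T\varepsilon)\}$ and at most $3p+3(2T+\Lambda)\varepsilon$.*

## 5 Results

The table summarizes the theorems for specific divergences. In the third and fourth rows, $f_c$ is a generator that is bounded near $0$ and equals $u\exp\big(\log u/(\log\log u)^c\big)$ for large $u$.

| Divergence | Worst-case leakage at fixed $\varepsilon$, as $p\to0$ |
|---|---|
| Hellinger, Jensen–Shannon, total variation, $0<\alpha<1$ | equal to $1$ |
| KL, reverse KL, Jeffreys | positive floor, linear in $\varepsilon$ for small $\varepsilon$ |
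| $f_c$ with $c>1$ | positive floor |
| $f_c$ with $0<c\le1$ | vanishes, but obeys no power law |
| $\chi^2$, $\alpha\notin[0,1]$ | $p^{\gamma+o(1)}$ |

For $\kappa=0.01,\ 0.1,\ 0.5,\ 1,\ 5$, the exponent is $\gamma\approx0.865,\ 0.617,\ 0.302,\ 0.159,\ 0.0025$. The scale inside the exponential therefore matters: a substantial exponent requires $\lambda$ to be at least of the order of $\Lambda$.

These are worst-case statements about the population loss. They do not contradict the good empirical performance of the Hellinger loss reported by Novello et al. Exponential losses give stronger guarantees because they weigh rare states heavily, and for the same reason they are harder to estimate and to minimize.

## 6 Conclusions

We determined the erasure guarantee of every $f$-DMU loss with a generator of polynomial growth, up to a universal constant and the square root of a logarithm. Exponential losses, such as the $\alpha$-divergences with $\alpha\notin[0,1]$, have exactly the growth needed for a power-law guarantee. Our bounds concern stochastic samplers and the prompts on which the loss is measured. They do not cover noiseless sampling steps, adversarial prompts outside that distribution, or later fine-tuning.

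## References

- Biroli, Bonnaire, de Bortoli, Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications*.
- Burkholder (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12.
- Chen, Chewi, Li, Li, Salim, Zhang (2023). Sampling is as easy as learning the score. *ICLR*.
- Gandikota, Materzyńska, Fiotto-Kaufman, Bau (2023). Erasing concepts from diffusion models. *ICCV*.
- Ho, Jain, Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Hobson, Klimmek (2012). Model independent hedging strategies for variance swaps. arXiv:1104.4010.
- Kazamaki (1994). *Continuous Exponential Martingales and BMO*. Springer.
- Kumari, Zhang, Wang, Shechtman, Zhang, Zhu (2023). Ablating concepts in text-to-image diffusion models. *ICCV*.
- Li, Chen (2024). Critical windows: non-asymptotic theory for feature emergence in diffusion models. *ICML*.
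- Li, Dong (2026). Robust diffusion models via divergence-induced weighted denoising. arXiv:2606.22521.
- Liu, Mazuelas, Yu, Liao, Wang, Shen (2026). Convergence of denoising diffusion probabilistic models: a Rényi divergence perspective. arXiv:2610.24984.
- Mansi, Marzari, Leofante (2026). Certifying concept unlearning in text-to-image diffusion models. arXiv:2609.12163.
- Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- Nakao (1972). On the pathwise uniqueness of solutions of one-dimensional stochastic differential equations. *Osaka J. Math.* 9.
- Novello, Fontana, Cinque, Gündüz, Tonello (2025). A unified framework for diffusion model unlearning with $f$-divergence. arXiv:2509.21167.
- Rösler (1980). Unimodality of passage times for one-dimensional strong Markov processes. *Ann. Probab.* 8.
- Yang, Wibisono (2022). Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512.
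- Zhu (2026). Beyond prompt attacks: least-action auditing of concept erasure. arXiv:2611.10106.

## Appendix A: Proofs

We drop the index $k$ when it is fixed. Define
$$
\Gamma(m)=\exp\int_1^m\frac{du}{u+\eta(u)},\qquad H(m)=\int_0^m\frac{u\,du}{u+\eta(u)}\le m ,
$$
so that $\beta=p\inf_ke^k\Gamma_k(1/p)$. We also use
$$
a=\log\frac1p,\qquad \pi_k(b)=\frac{\eta_k(e^b)}{e^b+\eta_k(e^b)},\qquad I(k)=\int_0^a\pi_k(b)\,db .
$$
Substituting $m=e^b$ in (2) gives
$$
\mathcal E:=\log\frac1\beta=\sup_{k>0}\{I(k)-k\}.\tag{4}
$$

### A.1 Upper Bound in Theorem 3.1

Fix $k$. The function $\eta$ is concave, nonnegative and of at most linear growth, so $\Gamma$ increases to infinity. Let $m(x)$ be the inverse of $\Gamma$, with $m(x)=0$ for $x\le\Gamma(0+)$, and put $U(x)=H(m(x))$.

For $x>\Gamma(0+)$ we have $xm'(x)=m+\eta(m)$. Therefore
$$
xU'(x)=m(x),\qquad x^2U''(x)=\eta(m(x)).
$$
For smaller $x$, $U$ vanishes. Thus $U$ is nonnegative, nondecreasing and convex on $(0,\infty)$, its derivative is locally Lipschitz, and $U(1)\le1$. By (1), for every $v\ge0$,
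$$
\frac v2\,x^2U''(x)-\frac k\Lambda\,xU'(x)\le\frac{\rho(v)}{\Lambda\varepsilon}.
$$
Itô's formula, localization and Fatou's lemma give
$$
\mathbb E\,U\big(x\,e^{\sqrt v\,W_h-vh/2-kh/\Lambda}\big)\le U(x)+\frac{h\rho(v)}{\Lambda\varepsilon}.\tag{5}
$$

Under $P$, given the past, the log-likelihood ratio of step $t$ has law $\mathcal N(-h_tv_t/2,\ h_tv_t)$. Let $L=dQ/dP$. Applying (5) at each step, we obtain
$$
\mathbb E_PU(e^{-k}L)\le U(1)+\mathcal J_\rho/\varepsilon\le2 .
$$
The tangent to $U$ at $\Gamma(1/p)$ shows that $U(x)\ge x/(p\Gamma(1/p))-1/p$. We use this on $A$, and $U\ge0$ off $A$, to get
$$
2\ge\frac{e^{-k}Q(A)}{p\,\Gamma(1/p)}-\frac{P(A)}p .
$$
Hence $Q(A)\le3pe^k\Gamma(1/p)$. It remains to take the infimum over $k$. ∎

### A.2 Lower Bound in Theorem 3.1

We use two published results.

- **Nakao (1972).** If $\varsigma$ is bounded, bounded away from zero and locally of bounded variation, then $dM=\varsigma(M)\,dW$ has pathwise uniqueness. It therefore has a strong solution.
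- **Rösler (1980).** The first passage time of a regular one-dimensional diffusion from one point to another has a unimodal law.

By Theorem 3.2, it suffices to prove the following.

**Lemma A.1.** *There are a control $\theta$ and an event $A\in\mathcal F_\Lambda$ with $\mathbb P(A)<p$, $J(\theta)<\varepsilon$ and $\mathbb E[L_\Lambda1_A]>\beta/(80\sqrt{1+\mathcal E})$.*

*Proof.* **Step 1: finitely many error levels.** Restrict the infimum in (1) to a finite set $\mathcal V\subset(0,\infty)$. As $\mathcal V$ increases to a dense set, $I(k)$ decreases to its true value for each $k$. Since $I$ is nondecreasing in $k$ and bounded by $a$, the supremum (4) converges as well.

It is therefore enough to treat a finite $\mathcal V$, with $\beta$ and $\mathcal E$ computed from it, and to obtain $\mathbb P(A)\le p$ and the constant $28e<77$. Shrinking $A$ slightly then gives $\mathbb P(A)<p$.

Now $\eta$ is piecewise affine and positive on $[0,\infty)$. The smallest minimizer $v(m)$ in (1) is a step function, and off finitely many points
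$$
\frac v2\,\eta'=\frac k\Lambda,\qquad \frac v2\,(\eta-m\eta')=\frac{\rho(v)}{\Lambda\varepsilon}.\tag{6}
$$

**Step 2: the control.** Fix $k$. Let $M$ be the strong solution of
$$
dM=\sqrt{v(M)}\,\big(M+\eta(M)\big)\,dW,\qquad M_0=1,
$$
up to its exit time $\tau$ from $(0,1/p)$. Set $\theta_t=\sqrt{v(M_t)}\,1_{t<\tau}$. As $M$ is a bounded martingale, the event $S=\{M_\tau=1/p\}$ has probability $p$. Write $R=\mathbb P(\,\cdot\mid S)$.

We have $H''=(\eta-m\eta')/(m+\eta)^2$. Itô's formula and (6) give
$$
\frac{J(\theta)}\varepsilon\le\frac1{\Lambda\varepsilon}\,\mathbb E\int_0^\tau\rho(\theta_t^2)\,dt=pH(1/p)-H(1)<1 .
$$
In the same way, before time $\tau$,
$$
d\log\Gamma(M)=\theta\,dW-\tfrac12\theta^2\,dt-\tfrac k\Lambda\,dt .
$$
Thus $L_\tau=\Gamma(M_\tau)e^{X_k}$, where $X_k=k\tau/\Lambda$. For $A=S\cap\{\tau\le\Lambda\}$ we obtain
$$
\mathbb E[L_\Lambda1_A]=p\,\Gamma(1/p)\,\mathbb E_R\big[e^{X_k}1_{X_k\le k}\big]\ \ge\ \frac\beta e\,R(k-1\le X_k\le k).\tag{7}
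$$
It remains to find $k$ for which the last probability is at least $w:=1/(28\sqrt{1+\mathcal E})$.

**Step 3: moments of $X_k$.** We have $dR/d\mathbb P=M_\tau$. Let $\varsigma=\sqrt v\,(M+\eta)/M$. By Girsanov's theorem,
$$
d\log M=\varsigma\,d\tilde W+\tfrac12\varsigma^2\,dt
$$
for an $R$-Brownian motion $\tilde W$. In the clock $ds=\varsigma^2dt/2$, the process $\log M$ is therefore $\xi_s=s+\sqrt2B_s$, where $B$ is a Brownian motion, run until its hitting time $s^*$ of $a$. By (6),
$$
X_k=\int_0^{s^*}\varphi_k(\xi_s)\,ds,\qquad \varphi_k(b)=\eta_k'(e^b)\,\big(1-\pi_k(b)\big)^2 .
$$
Since $\eta'\le\eta/m$, we have $0\le\varphi_k\le\pi_k(1-\pi_k)\le1/4$.

The law of $\xi$ does not depend on $k$, so we realize all the $X_k$ on one path. As $k'\to k$, we have $\varphi_{k'}\to\varphi_k$ off a finite set. Hence $X_{k'}\to X_k$ almost surely.

For bounded $g\ge0$ put $\tilde g(b)=\int_{-\infty}^be^{u-b}g(u)\,du$, so that $\tilde g'+\tilde g=g$. Itô's formula for a primitive of $\tilde g$ gives
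$$
\int_0^{s^*}g(\xi_s)\,ds=\int_0^a\tilde g-\sqrt2\int_0^{s^*}\tilde g(\xi_s)\,dB_s .
$$
Moreover $\int_0^a\tilde g\le\int_0^ag+\sup g$, and $\mathbb Es^*=a<\infty$. Let $N(k)=\int_0^a\pi_k^2$. Taking $g=\varphi_k$ and using (4), we get
$$
\mathbb EX_k\le I(k)-N(k)+\tfrac14\le k+\mathcal E-N(k)+\tfrac14 .\tag{8}
$$
Also $\mathbb EX_k\le a/4$. Next take $g=\tilde\varphi_k^{\,2}$, and note that $\tilde\varphi_k^{\,2}\le\widetilde{\varphi_k^2}$ by Jensen's inequality. This gives
$$
\operatorname{Var}X_k=2\,\mathbb E\int_0^{s^*}\tilde\varphi_k(\xi_s)^2\,ds\le2\int_0^a\varphi_k^2+\tfrac14\le2N(k)+\tfrac14 .\tag{9}
$$

**Step 4: choice of $k$.** Put $V=4\mathcal E+25$. The function $N$ is continuous and nondecreasing, and $N(1)\le I(1)\le\mathcal E+1$. If $N$ takes the value $2\mathcal E+12$, let $k_1>1$ be a point where it does. Otherwise let $k_1=a/4+2\sqrt V$. Since $2\sqrt V\le\mathcal E+11.75$, in both cases (8), (9) and $\mathbb EX_k\le a/4$ give
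$$
\operatorname{Var}X_k\le V\quad(1\le k\le k_1),\qquad \mathbb EX_{k_1}+2\sqrt V\le k_1 .
$$

For $k\in[1,k_1]$ define
$$
Z_k=\{y:\ R(y-1\le X_k\le y)\ge w\}.
$$
By Chebyshev's inequality, $X_k$ lies within $2\sqrt V$ of its mean with probability at least $3/4$. That range is covered by at most $4\sqrt V+1\le21\sqrt{1+\mathcal E}$ unit intervals. Hence $Z_k$ contains some $y\le\mathbb EX_k+2\sqrt V$.

Under $R$, the time $\tau$ is a first passage time of the diffusion $\log M$. So $X_k$ is unimodal by Rösler's theorem, say with mode $y_0$. The mass of $[y-1,y]$ is then nondecreasing up to $y_0$, concave on $[y_0,y_0+1]$, and nonincreasing afterwards. It follows that $Z_k$ is an interval.

The set $\{(k,y):1\le k\le k_1,\ y\in Z_k\}$ is bounded by Markov's inequality. It is closed by the continuity in Step 3 and the portmanteau theorem. Therefore the sets
$$
K_+=\{k:\max Z_k\ge k\},\qquad K_-=\{k:\min Z_k\le k\}
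$$
are closed, and they cover $[1,k_1]$.

We have $k_1\in K_-$. We also have $1\in K_+$: since $X_1\ge0$, any point $y\le1$ of $Z_1$ forces $1\in Z_1$. By connectedness, some $k$ lies in both sets. For this $k$ we have $k\in Z_k$, and (7) completes the proof. ∎

### A.3 Proof of Theorem 3.2

We encode the increments of $W$ in many hidden signs, each of which becomes visible at a prescribed noise level.

**Step 1: smoothing.** Split $[0,\Lambda]$ into $n$ intervals $I_i$ of length $h$, and let $z_i$ be the increment of $W$ on $I_i$. Every control is an $L^2$ limit of uniformly bounded controls that equal $\theta_i(z_1,\dots,z_{i-1})\ge0$ on $I_i$, where all derivatives of $\theta_i$ are bounded. Along such a sequence $J$ converges. Also $L_\Lambda$ converges in probability, hence in $L^1$ because its mean is one.

We may thus assume that $\theta$ has this form. After refining the grid, we may also assume that $A=\{z\in\mathcal A\}$, where $\mathcal A$ is a finite union of boxes.

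Let $\chi(x)=D\tanh(x/D)$ and $c(\theta)=\mathbb Ee^{\theta\chi(W_h)}$, and define
$$
F(z)=\prod_{i=1}^n\frac{e^{\theta_i\chi(z_i)}}{c(\theta_i)} .
$$
Then $\mathbb EF=1$, and $F\to L_\Lambda$ in $L^1$ as $D\to\infty$. Fix a large $D$. The function $F$ is bounded above and away from zero, and all its derivatives are bounded. The factors after the $i$-th integrate to one, and $0\le\chi'\le1$. Hence, for $t\in I_i$,
$$
\vartheta_t:=\frac{\mathbb E[\partial_iF(z)\mid\mathcal F_t]}{\mathbb E[F(z)\mid\mathcal F_t]}\in[0,\theta_t].\tag{10}
$$
Constants below may depend on $F,n,\Lambda$ and $\rho$.

**Step 2: one hidden sign.** Let $N$ be even and large, and put $\ell=\sqrt{2\log N}$. Let $\iota$ be uniform on $\{1,\dots,N\}$, and set
$$
X=(\ell-\sqrt\ell)\,e_\iota\in\mathbb R^N,\qquad S=(-1)^\iota .
$$
At log-SNR $u$ we observe $Y_u=e^uX+B_{e^u}$, where $B$ is a Brownian motion in $\mathbb R^N$. Define
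$$
M(u)=\mathbb E[S\mid Y_u],\qquad g(u)=\mathbb EM(u)^2,\qquad \zeta(u)=e^u\|\operatorname{Cov}(S,X\mid Y_u)\|^2 .
$$
For $|u|\le\Lambda$ and $N\to\infty$, we claim the following.

1. If $u\le0$, the law of $Y_u$ given $S$ is within $Ce^{-\ell/4}$ of $\mathcal N(0,e^uI)$ in total variation. In particular $g(u)\to0$.
2. If $u>0$ is fixed, then $g(u)\to1$.
3. We have $0\le\zeta\le C\ell^2$ and $g'=\mathbb E\zeta$, and $g'$ is $C\ell^4$-Lipschitz.

To prove these, write $e^{-u/2}Y_u=be_\iota+G$, with $G$ standard Gaussian and $b=e^{u/2}(\ell-\sqrt\ell)$.

For claim 1, the likelihood ratio against pure noise is an average of $N/2$ independent terms $e^{bG_j-b^2/2}$. The part with $G_j>\ell$ has mean at most $e^{-(\ell-b)^2/2}$. The remaining part has variance at most $\frac2Ne^{b\ell-b^2/2}=2e^{-(\ell-b)^2/2}$. The claim follows because $\ell-b\ge\sqrt\ell$.

For claim 2, $b-\ell\to\infty$ and $\mathbb P(\max_jG_j>\ell)\le1/\ell$. So the largest coordinate identifies $\iota$ with probability tending to one.

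For claim 3, $M(u)$ is a martingale, and its gradient with respect to $Y_u$ is $\operatorname{Cov}(S,X\mid Y_u)$. Its quadratic variation therefore has rate $\zeta$, which gives $g'=\mathbb E\zeta$. The posterior $(w_j)$ of $\iota$ is the softmax of $(\ell-\sqrt\ell)Y_u$, and
$$
\zeta=e^u(\ell-\sqrt\ell)^2\sum_jw_j^2\big((-1)^j-M\big)^2 .
$$
The sum is bounded. It is also Lipschitz in the logits for the supremum norm, with an absolute constant. Under the coupling $Y_u=e^uX+e^{u/2}G$, the logits move at speed at most $C\ell(\ell+\|G\|_\infty)$, whose mean is $O(\ell^2)$. This proves the claim.

**Step 3: the two distributions.** Let $K=\lceil\ell^5\rceil$. Take $nK$ independent copies $(X_j,S_j)$, and put $\tau_j=jh/K$. Block $i$ consists of the indices $(i-1)K<j\le iK$. Let $\mu$ be the law of $\mathbf X=(e^{-\tau_j/2}X_j)_j$, and define
$$
Z_i=\sqrt{h/K}\sum_{j\in\text{block }i}S_j,\qquad \frac{d\nu}{d\mu}=\frac{F(Z)}{\mathbb E_\mu F(Z)} .
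$$

Let $\mathbf Y_t=e^t\mathbf X+B_{e^t}$. Its $j$-th component is a rescaled copy of the observation of Step 2 at $u=t-\tau_j$. Write $M_j$ and $\zeta_j$ for the associated variables, and $m_\mu,m_\nu$ for the posterior means of $\mathbf X$. Bayes' rule gives
$$
m_\nu-m_\mu=\nabla_y\log\mathbb E_\mu[F(Z)\mid\mathbf Y_t=y].
$$
The squared difference of the noise predictions is $v=e^t\|m_\nu-m_\mu\|^2$.

Under $\mu$, given $\mathbf Y_t$, the signs are independent with means $M_j$. For $j$ in block $i$, the derivative of $\mathbb E[F(Z)\mid\mathbf Y_t]$ with respect to $M_j$ is therefore
$$
\sqrt{h/K}\,\big(\mathbb E[\partial_iF(Z)\mid\mathbf Y_t]+O(K^{-1/2})\big).
$$
Different $M_j$ depend on disjoint coordinates. Hence
$$
v=\sum_{i=1}^n\big(D_i^2+O(K^{-1/2})\big)V_i,\qquad D_i=\frac{\mathbb E[\partial_iF(Z)\mid\mathbf Y_t]}{\mathbb E[F(Z)\mid\mathbf Y_t]},\qquad V_i=\frac hK\sum_{j\in\text{block }i}\zeta_j .\tag{11}
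$$

Fix $t$ off the grid and let $N\to\infty$. By claim 3, $\operatorname{Var}V_i=O(\ell^4/K)$ and
$$
\mathbb EV_i=g\big(t-(i-1)h\big)-g(t-ih)+O(\ell^4/K).
$$
By claims 1 and 2, $V_i\to1_{t\in I_i}$ in probability.

Let $\bar Z(t)=\mathbb E[Z\mid\mathbf Y_t]$. Its coordinates are independent sums of independent centered terms of size $O(K^{-1/2})$, and their variances tend to $|I_i\cap[0,t]|$. Thus $\bar Z(t)$ converges in law to $\mathbb E[z\mid\mathcal F_t]$.

Given $\mathbf Y_t$, the vector $Z-\bar Z(t)$ has the same structure. Its conditional variances $\frac hK\sum_j(1-M_j^2)$ tend in probability to $|I_i\setminus[0,t]|$. We apply Lindeberg's theorem conditionally to $F$ and $\partial_iF$, and find that $D_i$ converges in law to $\vartheta_t$ when $t\in I_i$. By (11), $v$ converges in law to $\vartheta_t^2$.

Next, $v\le C\sum_iV_i$. The right side is a sum of independent terms in $[0,C\ell^2/K]$ whose total mean is bounded, uniformly in $t$. Since $e^x\le1+2x$ on $[0,1]$, for each fixed $c$ the moment $\mathbb Ee^{cv}$ is bounded uniformly in $t$ and in large $N$. Thus $\rho(v)$ is uniformly integrable. With (10), this gives
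$$
\frac1\Lambda\int_0^\Lambda\mathbb E\rho(v)\,dt\ \longrightarrow\ \frac1\Lambda\int_0^\Lambda\mathbb E\rho(\vartheta_t^2)\,dt\le J(\theta).\tag{12}
$$

Let $A'$ be the set of values of $\mathbf Y_\Lambda$ for which $\bar Z(\Lambda)\in\mathcal A$. We have $\mathbb E\|Z-\bar Z(\Lambda)\|^2\to0$, and $Z$ converges in law to $z$. So the probabilities of $A'$ under $\mu$ and $\nu$ tend to $\mathbb P(A)$ and $\mathbb E[F1_A]$, respectively.

**Step 4: the sampler.** In the variable $r=e^t$, the observation process solves $d\mathbf Y=m\,dr+dW_r$, where $m$ is the posterior mean (see Montanari, 2023). Up to rescaling of the state, DDPM is the Euler scheme for this equation. We start it at $r=1$ from $\mathcal N(0,I)$ and use the grid $r_i=(1+\Lambda/T)^i$, for which $h_t=\Lambda/T$.

The distributions $\mu$ and $\nu$ agree given all the signs. By claim 1, the law of $\mathbf Y_0$ under either is within $CKe^{-\ell/4}\to0$ of $\mathcal N(0,I)$ in total variation. Starting from pure noise therefore changes none of the limiting laws above.

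The anchor dynamics act separately on each component, so the components remain independent under this start. Each $\mathbb E\zeta_j$ changes by at most $C\ell^2e^{-\ell/4}$. The exponential moment bound, and with it (12), is thus preserved.

Finally, fix a large $N$. Both drifts are bounded and Lipschitz, and $v$ is bounded and continuous. By Girsanov's theorem, the interpolated Euler schemes converge in total variation as $T\to\infty$. Also $r_T\to e^\Lambda$, and the law of the solution at $r$ is continuous in $r$ for total variation. The two probabilities of $A'$ and the objective $\mathcal J_\rho$ therefore converge to their continuous-time values. ∎

### A.4 Proof of Theorem 4.2

Put $a'=\log(\varepsilon/p)$ and substitute $u=\log(\varepsilon m)$. Then
$$
I(k)=\int_{\log\varepsilon}^{a'}\frac{k\,du}{k+\kappa\Psi(u)},\qquad \Psi(u)=\sup_{y>0}\frac{y}{1+(e^y-1)/(ke^u)} .\tag{13}
$$
We compare this with $I_0(k)=\int_0^{a'}k\,du/(k+\kappa u)$. The function $I_0(k)-k$ is concave. Differentiation shows that its supremum is $\gamma a'$, reached at $k=\kappa a'\gamma/(1-\gamma)$.

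Convexity of $e^y-1$ gives $\Psi(u)\le\log(1+ke^u)$. For $u<0$, the integrand in (13) is therefore at least $1-\kappa e^u$. For $u\ge0$, we have $\Psi(u)\le u+\log(1+k)$. Shifting a $[0,1]$-valued integrand by $s$ changes its integral by at most $s$. Hence
$$
I(k)\ge\log(1/\varepsilon)+I_0(k)-\kappa-\log(1+k).
$$

Conversely, let $k\ge1$ and $s=\log(a'+2)$. For $s<u\le a'$, the choice $y=u-s$ gives $\Psi(u)\ge u-s-1$. Hence
$$
I(k)\le\log(1/\varepsilon)+I_0(k)+s+1 .
$$
For $k<1$ we use $I(k)-k\le I(1)$. Altogether,
$$
\big|\,\mathcal E-\log(1/\varepsilon)-\gamma a'\,\big|\le\log(a'+2)+C_\kappa .
$$
Theorem 3.1 and $\beta\ge p$ now give the stated bounds.

The integrand in (13) lies in $[0,1]$ and does not depend on $\varepsilon$. So $\mathcal E$ is $1$-Lipschitz in $\log\varepsilon$, and $\mathrm{Leak}(p,\varepsilon)=p^{\gamma+o(1)}$ for every fixed $\varepsilon>0$.

Let $\gamma'<\gamma$, and apply the upper bound to the trajectory event $\{L>y\}$. We get $yP(L>y)\le C\,P(L>y)^{\gamma'}$. This bounds $\mathbb E_PL^s$ uniformly for $s<1/(1-\gamma')$.

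For $s>1/(1-\gamma)$, Hölder's inequality shows that the $s$-th moment of the likelihood ratio of the outputs is at least $Q(A)^sP(A)^{1-s}$. Along the exact pairs of Theorem 3.1, this is at least $p^{s\gamma+1-s+o(1)}$, which tends to infinity. ∎

### A.5 Proof of Theorem 4.1

**From $f$ to $\rho$.** Let $y=v/\sigma^2$ and $S\sim\mathcal N(y/2,y)$. Splitting the divergence according to the sign of the log-likelihood ratio gives
$$
\rho(v)=\mathbb E\big[g_f(S)1_{S>0}\big].
$$
By convexity, $g_f$ is nondecreasing on $[0,\infty)$. It is not identically zero, and $g_f(s)\le Ce^{Cs}$. For a large constant $K$,
$$
\mathbb E\big[e^{CS}1_{S>Ky}\big]\le e^{-Ky}\,\mathbb Ee^{(C+1)S}\le1 .
$$
Therefore
$$
\tfrac12\,g_f(y/2)\le\rho(v)\le g_f(Ky)+C .\tag{14}
$$
The function $\rho$ is continuous by dominated convergence, nondecreasing by data processing, and positive for $v>0$. Thus it is a loss.

Put $G(u)=\inf_{v\ge u}\rho(v)/v$, which is nondecreasing. By (14),
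$$
c\,G_f(cu)\le G(u)\le C\,G_f(Cu)+C/u .
$$
Each condition in the theorem is therefore equivalent to the same condition with $(\rho,G)$ in place of $(g_f,G_f)$.

**(a)** Suppose $G\equiv0$. Take $\theta=\sqrt v$ on $[0,D/v]$ and $\theta=0$ afterwards. Then $\log L_\Lambda\sim\mathcal N(-D/2,D)$. For $A=\{L_\Lambda>1\}$ and large $D$, we have $\mathbb P(A)<p$, and $\mathbb E[L_\Lambda1_A]$ is arbitrarily close to one. The cost $J=D\rho(v)/(\Lambda v)$ tends to zero along a sequence $v\to\infty$. Theorem 3.2 gives $\mathrm{Leak}=1$.

Otherwise $G(u)>0$ for all $u>0$. Separating $v\le u$ from $v>u$ in (1), we get
$$
\eta_1(m)\ge\bar\eta:=\frac2\Lambda\min\Big\{\frac1u,\frac{G(u)}\varepsilon\Big\}\qquad(m\ge1).
$$
Hence $\beta\le e(p+1/\bar\eta)$. Let $(p,\varepsilon)\to(0,0)$, and then $u\to0$.

**(b)** By Theorem 3.1, the leakage vanishes if and only if $\mathcal E\to\infty$. As $p\to0$, $\mathcal E$ increases to $\sup_k\{I_\infty(k)-k\}$, where $I_\infty(k)=\int_0^\infty\pi_k$.

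On $m\ge1$, the ratio $\eta_1(m)/m$ is bounded and comparable to
$$
n(m)=\inf_{v>0}\max\Big\{\frac1v,\frac{\rho(v)}{vm}\Big\}.
$$
We have $n(m)\ge1/u$ if and only if $m\le uG(u)$. Tonelli's theorem gives
$$
\int_1^\infty n(m)\,\frac{dm}m=\int_0^\infty\frac{\log_+(uG(u))}{u^2}\,du .
$$
The right integrand vanishes near $0$, because $uG(u)\le\rho(u)$. So this integral diverges exactly when (3) holds.

If it diverges, then $I_\infty(1)=\infty$. If it converges, note that for $k\ge1$ we have $\eta_k\le k\eta_1$, and so
$$
\frac{\pi_k(b)}k\le\min\Big\{\frac1k,\ e^{-b}\eta_1(e^b)\Big\}.
$$
Then $I_\infty(k)$ is finite, and it is $o(k)$ by dominated convergence. The supremum is therefore finite.

**(c)** If $\liminf v^{-1}\log\rho(v)>0$, then $\rho(v)\ge e^{\lambda v}-C$ for some $\lambda>0$. The exponential loss is then at most $\varepsilon+C$, and Appendix A.4 gives a power law.

Conversely, fix $v$ and take $p=e^{-\Lambda v/2}$. For $m\ge\rho(v)/\varepsilon$, we have $\eta_k(m)/m\le2(k+1)/(\Lambda v)$. Thus
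$$
I(k)\le\log_+\big(\rho(v)/\varepsilon\big)+k+1,\qquad\text{so}\qquad \mathcal E\le\log_+\big(\rho(v)/\varepsilon\big)+1 .
$$
If $\rho(v)=e^{o(v)}$ along a sequence $v\to\infty$, Theorem 3.1 gives $\mathrm{Leak}=p^{o(1)}$ along the corresponding values of $p$. ∎

### A.6 Proof of Proposition 4.3

We have $\rho(v)\ge\frac12\min(v,1)$. Let $B$ be the set of trajectories on which some $v_t$ exceeds $1$. Then $P(B)\le2T\varepsilon$.

Let $Q'$ be the model that uses $\hat\Phi$ where $v_t\le1$ and $\Phi$ elsewhere. It agrees with $Q$ off $B$, so $Q(A)\le Q'(A\cup B)$. Its objective for the loss $v/2$ is at most $\varepsilon$. Appendix A.1, applied to that loss, gives
$$
Q'(A\cup B)\le3(p+2T\varepsilon+\Lambda\varepsilon).
$$

For the lower bound, let $A$ be a half-space with $P(A)=p$. The choice $\hat\Phi=\Phi$ gives leakage $p$. Alternatively, change only the last step, on a set of states of anchor probability $\min(1,T\varepsilon)$, so that its mean lies arbitrarily deep inside $A$. Since $\rho\le1$, the objective is at most $\varepsilon$. In the limit, $Q(A)$ is at least $\min(1,T\varepsilon)$. ∎
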